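\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\Large\textbf{A short proof that variable-width confidence intervals
based on consistently tuned penalized estimators are long}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large ABSTRACT}
\end{center}

\noindent
In Gaussian regression with orthogonal regressors, the hard thresholding,
LASSO, adaptive LASSO and SCAD estimators replace small least squares
estimates by zero. Farchione and Kabaila, 2010, {\sl arXiv:1008.4203},
consider confidence intervals that always contain one of these estimators,
tuned for consistent model selection. Their main theorem says that, at half
the threshold, the expected length of such an interval divided by that of the
standard interval tends to infinity. We prove this theorem by taking
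expectations in a single deterministic inequality. No selection probability
has to be estimated, and the result is an explicit lower bound, of the correct
order, for every sample size. We also give a short proof, under weaker
assumptions, of their other theorem, which compares the cases of known and
unknown error variance.

\section{Introduction}

When few regression coefficients are expected to be non-zero, it is natural to
use an estimator that can return exact zeros. Examples are hard thresholding,
the LASSO (Tibshirani \cite{Tib}), the adaptive LASSO (Zou \cite{Zou}) and
SCAD (Fan and Li \cite{FL}). Tuning such an estimator to select the true model
with probability tending to 1 has a cost for interval estimation, as shown by
Kabaila \cite{Kab} and, in great generality, by P\"otscher \cite{Pot}.
P\"otscher and Schneider \cite{PS} and Schneider \cite{Sch} quantify this cost
for intervals whose width is a non-random multiple of the true or estimated
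error standard deviation. Farchione and Kabaila \cite{FK10} allow the width to
vary freely. Their main result, Theorem 1 of \cite{FK10}, exhibits parameter
values at which the expected length is still of larger order than that of the
standard interval.

The proofs in \cite{Pot} and \cite{FK10} both have two stages. The first shows
that, along a sequence of non-zero parameter values, the estimator is zero
with probability tending to 1. The second intersects this event with the event
of coverage, and notes that an interval containing both 0 and $\theta$ has
length at least $|\theta|$. Can the first stage be avoided? We keep the
observation about length, which we take from these papers, and combine it with
the triangle inequality before any probability is computed. The theorem then
follows from the means and variances of the sample mean and the sample
variance. It is stated in Section 3 and proved in Appendix A. In Section 4, we
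compare this proof with the earlier ones.

The only other theorem of \cite{FK10} concerns intervals of the form
introduced in \cite{FK08}. It says that estimating the error variance has a
uniformly negligible effect on their coverage probability and scaled expected
length in large samples. In Appendix B, we obtain both assertions from one
continuity argument.

\section{The model and the class of point estimators}

We use the reduced form of the orthogonal regression model adopted in
\cite{PS} and \cite{FK10}. Thus $Y_1,\ldots,Y_n$ ($n\ge2$) is a random sample
from $N(\theta,\sigma^2)$, with $\theta\in\mathbb{R}$ and $\sigma>0$ unknown.
Write $\bar Y_n$ for the sample mean and
$\hat\Sigma_n^2=(n-1)^{-1}\sum_{i=1}^n(Y_i-\bar Y_n)^2$ for the sample
variance. These are unbiased for $\theta$ and $\sigma^2$, with
\begin{equation}
\label{moments}
\text{Var}(\bar Y_n)=\frac{\sigma^2}{n},\qquad
\text{Var}(\hat\Sigma_n^2)=\frac{2\sigma^4}{n-1}\le\frac{4\sigma^4}{n}.
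\end{equation}
Given a tuning parameter $\eta_n>0$, let $\tilde\Theta_n$ be any estimator
such that
\begin{equation*}
\tilde\Theta_n=0\quad\text{whenever}\quad|\bar Y_n|\le\eta_n\hat\Sigma_n .
\end{equation*}
All four estimators named in the introduction, with threshold
$\eta_n\hat\Sigma_n$, belong to this class.

\section{A lower bound on the expected length of variable-width confidence
intervals that contain the point estimator}

Fix $\alpha\in(0,1)$. Let $t(m)$ and $z$ denote the $1-\alpha/2$ quantiles of
the $t_m$ and $N(0,1)$ distributions, so that $t(m)\to z>0$ as $m\to\infty$.
The standard interval $J_n$ has endpoints
$\bar Y_n\pm t(n-1)\hat\Sigma_n/\sqrt n$. We compare it with an arbitrary
interval $D_n$, whose endpoints are measurable functions of the data, such
that
\begin{enumerate}
\item[(a)] $\tilde\Theta_n\in D_n$, whatever the data;
\item[(b)] $P_{\theta,\sigma}(\theta\in D_n)\ge1-\alpha$ for every $\theta$
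and $\sigma$.
\end{enumerate}
The last assertion of the following result is Theorem 1 of \cite{FK10}.

\begin{theorem}
Fix $\sigma>0$ and put $\theta_n=\sigma\eta_n/2$. For every $n\ge2$,
\begin{equation}
\label{bound}
\frac{E_{\theta_n,\sigma}(\text{length of }D_n)}
     {E_{\theta_n,\sigma}(\text{length of }J_n)}
\ \ge\ \frac{(1-\alpha)\sqrt n\,\eta_n-2-4\eta_n}{4\,t(n-1)}.
\end{equation}
In particular, under consistent tuning, that is, $\eta_n\to0$ and
$\sqrt n\,\eta_n\to\infty$, the ratio on the left tends to infinity.
\end{theorem}

\noindent Appendix A contains the proof.

The order $\sqrt n\,\eta_n$ cannot be improved. Each of the four estimators
lies between 0 and $\bar Y_n$, so the smallest interval containing $J_n$ and 0
satisfies (a) and (b). Its length exceeds that of $J_n$ by at most
$|\bar Y_n|$, whose expectation is at most $\theta_n+\sigma/\sqrt n$. Under
consistent tuning, the ratio for this interval is therefore at most
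$(1+o(1))\sqrt n\,\eta_n/(4z)$. The lower bound \eqref{bound} is
asymptotically $1-\alpha$ times this quantity.

\section{Comparison with the earlier proofs when the tuning parameter is
chosen for consistent model selection}

The proof in \cite{FK10} rests on Lemma 1 of that paper, which states that
$P_{\theta_n,\sigma}(|\bar Y_n|\le\eta_n\hat\Sigma_n)\to1$. The lemma is
proved by choosing cut-offs for $\hat\Sigma_n$ and $\bar Y_n$, factorizing a
probability by independence, and finding the limit of each factor. The coverage
probability is then decomposed to bound the probability that the interval is
long, and this is converted into a bound on expected length.

P\"otscher \cite[Theorem 2]{Pot} obtains the corresponding limit from
contiguity, for parameter values of order $n^{-1/2}$. This does not reach
$\theta_n$, since $\sqrt n\,\theta_n\to\infty$. His Remark 6 extends the
argument to larger parameter values, provided that the limit is established
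separately for them.

These proofs are already elementary. The proof in Appendix A removes the
lemma, the cut-offs, the use of independence and the decomposition of the
coverage probability. In their place is inequality \eqref{key}, which bounds
an indicator by a sum of distances, in the manner of the usual proof of
Markov's inequality. The only limit taken is that of the right-hand side of
\eqref{bound}.

\section{Conclusion}

The poor performance of variable-width intervals under consistent tuning
follows from the triangle inequality and two variance formulas. The same
argument shows that, when $\sqrt n\,\eta_n$ is large, the loss is present in
finite samples, and it gives the order of that loss.

\appendix

\section{Proof of Theorem 1}

Let $L_n$ be the length of $D_n$. For all data values,
\begin{equation}
\label{key}
\theta_n\,\mathbf 1(\theta_n\in D_n)\ \le\
L_n+|\bar Y_n-\theta_n|+\eta_n|\hat\Sigma_n-\sigma|.
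\end{equation}
Indeed, if $0\in D_n$ then the left-hand side is at most $L_n$. If
$0\notin D_n$ then $|\bar Y_n|>\eta_n\hat\Sigma_n$ by (a), so the last two
terms add up to at least
\begin{equation*}
(|\bar Y_n|-\theta_n)+\eta_n(\sigma-\hat\Sigma_n)
>\eta_n\sigma-\theta_n=\theta_n .
\end{equation*}

Now take expectations in \eqref{key} at $(\theta_n,\sigma)$. A mean absolute
deviation is at most the standard deviation, so \eqref{moments} gives
$E|\bar Y_n-\theta_n|\le\sigma/\sqrt n$ and
$E|\hat\Sigma_n-\sigma|\le E|\hat\Sigma_n^2-\sigma^2|/\sigma
\le2\sigma/\sqrt n$. Hence, by (b),
\begin{equation*}
E(L_n)\ \ge\ (1-\alpha)\,\theta_n-(1+2\eta_n)\,\sigma/\sqrt n .
\end{equation*}
Since $E(\hat\Sigma_n)\le\sigma$, the ratio in \eqref{bound} is at least
$\sqrt n\,E(L_n)/\big(2\,t(n-1)\,\sigma\big)$, and \eqref{bound} follows.
Under consistent tuning its right-hand side tends to infinity, because
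$t(n-1)\to z$. \qed

\section{Approximation by the case of known error variance}

Theorem 1 does not depend on this appendix. Put $\psi=\sqrt n\,\theta/\sigma$,
$X=\sqrt n\,\bar Y_n/\sigma$ and $R_n=\hat\Sigma_n/\sigma$. Then
$X\sim N(\psi,1)$ is independent of $(n-1)R_n^2\sim\chi^2_{n-1}$. Let
$b:\mathbb R\to\mathbb R$ satisfy $b(x)\ge-b(-x)$ for all $x$. After
multiplication by $\sqrt n/\sigma$, the intervals of \cite{FK08} for known and
unknown error variance take the forms
\begin{equation*}
C^*=[-b(-X),\,b(X)]\quad\text{and}\quad
D^*=[-R_n\,b(-X/R_n),\,R_n\,b(X/R_n)].
\end{equation*}

\begin{theorem}
Let $b$ be continuous and strictly increasing, with $b(x)-x\to z$ as
$|x|\to\infty$. Then, as $n\to\infty$,
\begin{enumerate}
\item[(R1)] $\displaystyle
\sup_\psi\big|P_\psi(\psi\in C^*)-P_\psi(\psi\in D^*)\big|\to0$;
\item[(R2)] $\displaystyle
\sup_\psi\left|\frac{E_\psi(\text{length of }C^*)}{2z}
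-\frac{E_\psi(\text{length of }D^*)}{2\,t(n-1)E(R_n)}\right|\to0$.
\end{enumerate}
\end{theorem}

Theorem 2 of \cite{FK10} has the same conclusions. It assumes, in addition,
that $b^{-1}$ is uniformly continuous and that $b(x)-x-z$ is Lipschitz and
vanishes outside a bounded interval. There, (R1) is proved by truncating $R_n$
and inverting $b$, and (R2) by a separate estimate of double integrals. We
show instead that the two intervals, translated by $-\psi$, have a common
limit. The reduction of a uniform statement to convergent parameter
subsequences is a standard device; see, for example, Andrews, Cheng and
Guggenberger \cite{ACG}.

\begin{proof}
We may take $X=\psi+Z$ and $R_n^2=(Z_1^2+\cdots+Z_{n-1}^2)/(n-1)$, where
$Z,Z_1,Z_2,\ldots$ are independent $N(0,1)$. Then $R_n\to1$ almost surely and
$E(R_n^2)=1$. Recall that almost sure convergence, together with bounded
second moments, implies convergence of expectations. In particular,
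$t(n-1)E(R_n)\to z$.

Put $h(x)=b(x)-x$ and $h(\pm\infty)=z$. The function $h$ is continuous on
$[-\infty,\infty]$, so $H=\sup|h|$ is finite. For $\psi\in[-\infty,\infty]$
and $r>0$, define
\begin{equation*}
K(\psi,r)=\left[\,Z-r\,h\Big(-\frac{\psi+Z}{r}\Big),\
Z+r\,h\Big(\frac{\psi+Z}{r}\Big)\right].
\end{equation*}
Its endpoints are continuous in $(\psi,r)$ and its length is at most $2Hr$.
For finite $\psi$, we have $C^*-\psi=K(\psi,1)$ and $D^*-\psi=K(\psi,R_n)$.

Suppose that (R1) or (R2) fails. Then, along a subsequence, the difference
concerned stays bounded away from 0 at some real points $\psi_n$. Passing to a
further subsequence, we may assume that $\psi_n\to\psi_0\in[-\infty,\infty]$.
Along it, the endpoints of both $K(\psi_n,1)$ and $K(\psi_n,R_n)$ converge
almost surely to those of $K_0=K(\psi_0,1)$.

The endpoints of $K_0$ are $-b(-\psi_0-Z)-\psi_0$ and $b(\psi_0+Z)-\psi_0$ if
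$\psi_0$ is finite, and $Z-z$ and $Z+z$ otherwise. Each is strictly increasing
in $Z$, and so is almost surely non-zero. Hence the indicators of
$0\in K(\psi_n,1)$ and $0\in K(\psi_n,R_n)$ converge almost surely to that of
$0\in K_0$, and both coverage probabilities tend to $P(0\in K_0)$. The lengths
have second moments at most $4H^2$, so both expected lengths tend to the
finite number $E(\text{length of }K_0)$. Thus the differences in (R1) and
(R2), evaluated at $\psi_n$, both tend to 0, which is a contradiction.
\end{proof}

\end{document}
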